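# Short proofs of the CP rank bound and the convergence theorems for a third-order tensor completion method

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeng, Jiang and Ng bounded the CP rank of a third-order tensor by a sum of matrix ranks that does not exceed the square of the CP rank. From this bound they derived a completion algorithm, with one theorem on its subsequence convergence and another on the objective values of its limit points. We give short, self-contained proofs of all three results, using expansions in a basis and compactness. The argument also lowers the constant in the objective estimate from $\max_{k\ne\ell}\sqrt{R_kR_\ell}-1$ to $\max_d\sqrt{R_d}-1$, where $(R_1,R_2,R_3)$ is the multilinear rank of the iterates. An example shows that the new constant is optimal as a function of $\max_d R_d$.

**Mathematics Subject Classification** 15A69 · 65K10 · 90C30

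## 1 Introduction

In tensor completion, the entries of $\mathcal T\in V:=\mathbb R^{I_1\times I_2\times I_3}$ are known on an index set $\Omega$, and the others are to be inferred from a low rank hypothesis. Let $\mathscr P_\Omega$ set the entries outside $\Omega$ to zero, and let $\lambda>0$. For the CANDECOMP/PARAFAC (CP) rank, the natural model is

$$
\min_{\mathcal X\in V}\ \operatorname{rank}(\mathcal X)+\frac\lambda2\|\mathscr P_\Omega(\mathcal X-\mathcal T)\|^2. \tag{1}
$$

Evaluating the first term is NP-hard [2,3], so practical methods work with matrices extracted from the tensor. Unfoldings are used in [9], Fourier transformed slices in [12], and slices under more general or data dependent transforms in [4,10].

Zeng, Jiang and Ng [11] contract the tensor with bases of its own fiber spaces, and obtain an algorithm called ACPC. Their theory has three main results.

- **Rank bound** [11, (14)]. The sum of the ranks of the contractions is at least the CP rank and at most its square.
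- **Convergence** [11, Theorem 4.9]. The iterates are bounded, and a subsequence tends to a minimizer of a limiting subproblem.
- **Objective estimate** [11, Theorem 4.10]. If the multilinear rank does not change, every limit point has an explicitly bounded optimality gap.

The first is the result announced in the abstract of [11], and the other two are the statements labelled there as theorems. We prove all three with no added hypothesis. The only earlier proofs that we know are those of [11], and ours differ from them as follows.

The rank bound is assembled in [11] from quoted results on rank invariance [7], slice ranks [6] and multilinear rank [1]. We read it from one expansion in a dual basis. The convergence proof in [11] introduces an optimal value function, argues that it is continuous, extracts a bounded subsequence, and finally obtains boundedness of the whole sequence by contradiction. We bound every iterate at the outset by comparing it with the zero tensor, which removes all four steps. The objective estimate in [11] passes through the Frobenius norm and needs the ranks of the contractions. We expand one orthonormal basis in another and apply the triangle inequality, which gives a smaller constant.

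The tools themselves are not new. Bounding tensor rank by slice ranks is classical; see Kruskal [6]. Comparison with zero is a standard device in regularization. Our change of basis inequality can also be deduced from Li's bounds for the tensor nuclear norm in terms of slices [8] (see also [5]), but its direct proof needs neither that norm nor duality. From [11] we retain the observation that the fiber spaces are nested, and the passage to the limit in the optimality inequality, which appears in the proof of Theorem 4.10 there. None of these works is needed to check the proofs below.

Section 2 contains the rank bound. Section 3 describes the model and the algorithm, and proves the only lemma that we need. The two theorems on ACPC are proved in Sect. 4. Section 5 gives the extremal example, and Sect. 6 concludes.

## 2 Tensor rank

### 2.1 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the matrix nuclear norm, and $\mathbf e_i$ for the standard basis vectors. The CP rank $\operatorname{rank}(\mathcal A)$ is the least number of terms in a decomposition $\mathcal A=\sum_j\mathbf a_j\otimes\mathbf b_j\otimes\mathbf c_j$. Weights $\alpha_1,\alpha_2,\alpha_3\ge0$ with sum $1$ are fixed throughout.

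The mode-$d$ fibers of $\mathcal A\in V$ are the vectors obtained by letting only the $d$th index vary. They are the columns of the unfolding $\mathbf A_{(d)}$. Their span is denoted by $F_d(\mathcal A)$, and its dimension by $r_d(\mathcal A)$.

For $\mathbf u\in\mathbb R^{I_d}$, the *contraction* $\mathcal A_d[\mathbf u]$ is the matrix of inner products of $\mathbf u$ with the mode-$d$ fibers. For instance,

$$
\mathcal A_1[\mathbf u]=\sum_{i=1}^{I_1}u_i\,\mathcal A(i,:,:).
$$

It is bilinear in $(\mathcal A,\mathbf u)$, and is written $\mathbf u^T\cdot_d\mathcal A$ in [11].

### 2.2 Bounds on the CP rank

**Theorem 2.1** (cf. [11, (10), (12)–(14)]) *Let $\mathcal A\in V$ and $d\in\{1,2,3\}$. Let $\mathbf u_1,\dots,\mathbf u_r$ be any basis of $F_d(\mathcal A)$, and put $\Gamma_d=\sum_{i=1}^r\operatorname{rank}\mathcal A_d[\mathbf u_i]$. Then*

$$
\operatorname{rank}(\mathcal A)\le\Gamma_d\le r_d(\mathcal A)\min_{\ell\ne d}r_\ell(\mathcal A)\le\operatorname{rank}(\mathcal A)^2. \tag{2}
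$$

*In particular, for every choice of the three bases,*

$$
\operatorname{rank}(\mathcal A)\le\sum_{d=1}^3\alpha_d\Gamma_d\le\operatorname{rank}(\mathcal A)^2. \tag{3}
$$

*Proof* By symmetry, take $d=1$. Let $\mathbf w_1,\dots,\mathbf w_r\in F_1(\mathcal A)$ be the dual basis, so that $\langle\mathbf u_i,\mathbf w_j\rangle=\delta_{ij}$. Every mode-1 fiber $\mathbf f$ equals $\sum_i\langle\mathbf u_i,\mathbf f\rangle\mathbf w_i$. That is,

$$
\mathcal A=\sum_{i=1}^r\mathbf w_i\otimes\mathcal A_1[\mathbf u_i].
$$

Splitting each contraction into as many rank-one matrices as its rank gives the first inequality in (2). The second holds because each contraction has its columns in $F_2(\mathcal A)$ and its rows in $F_3(\mathcal A)$. For the third, $F_\ell(\mathcal A)$ lies in the span of the mode-$\ell$ factors of any CP decomposition, so $r_\ell(\mathcal A)\le\operatorname{rank}(\mathcal A)$ for all $\ell$. Averaging over $d$ gives (3). $\square$

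## 3 Models and algorithm

The model of [11] arises from (1) by using the middle term of (3) in place of the CP rank, relaxing matrix ranks to nuclear norms, and taking orthonormal bases of the fiber spaces of an initial guess. To state it, let

$$
\begin{aligned}
W(\mathcal A)&=\{\mathcal Z\in V: F_d(\mathcal Z)\subseteq F_d(\mathcal A),\ d=1,2,3\},\\
Q(\mathcal A)&=\{\vec{\mathbf U}=(\mathbf U_1,\mathbf U_2,\mathbf U_3):\text{the columns of each }\mathbf U_d\text{ are an orthonormal basis of }F_d(\mathcal A)\}.
\end{aligned}
$$

The set $W(\mathcal A)$ is a linear subspace. The set $Q(\mathcal A)$ is compact, since it is bounded and is defined by closed conditions: the $r_d(\mathcal A)$ columns of $\mathbf U_d$ are orthonormal and lie in $F_d(\mathcal A)$. On $V\times Q(\mathcal A)$ we have the continuous functions

$$
\mathscr N(\mathcal X,\vec{\mathbf U})=\sum_{d=1}^3\alpha_d\sum_{i}\big\|\mathcal X_d[\mathbf U_d\mathbf e_i]\big\|_*,\qquad
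\mathscr F(\mathcal X,\vec{\mathbf U})=\mathscr N(\mathcal X,\vec{\mathbf U})+\frac\lambda2\|\mathscr P_\Omega(\mathcal X-\mathcal T)\|^2,
$$

where $i$ runs over the columns of $\mathbf U_d$. For an initial guess $\mathcal X^0$, the model [11, (24)] is

$$
\min\big\{\mathscr F(\mathcal X,\vec{\mathbf U}):\ \mathcal X\in W(\mathcal X^0),\ \vec{\mathbf U}\in Q(\mathcal X^0)\big\}. \tag{4}
$$

> **ACPC** [11]. Starting from $\mathcal X^0\in V$, repeat for $n=0,1,\dots$
>
> 1. For $d=1,2,3$, let $\mathbf U_d^n$ be the left factor of a compact singular value decomposition of $\mathbf X^n_{(d)}$. Thus $\vec{\mathbf U}^n\in Q(\mathcal X^n)$.
> 2. Let $\mathcal X^{n+1}$ be a minimizer of $\mathscr F(\cdot,\vec{\mathbf U}^n)$ on $W(\mathcal X^n)$.

**Lemma 3.1** *Let $\mathcal A\in V$ and $R=\max_d r_d(\mathcal A)$. For all $\mathcal Z\in W(\mathcal A)$ and $\vec{\mathbf U},\vec{\mathbf M}\in Q(\mathcal A)$,*

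$$
\|\mathcal Z\|\le\mathscr N(\mathcal Z,\vec{\mathbf U})\le\sqrt R\,\mathscr N(\mathcal Z,\vec{\mathbf M}). \tag{5}
$$

*Proof* Fix $d$, and let $\mathbf u_i$ and $\mathbf m_j$ be the columns of $\mathbf U_d$ and $\mathbf M_d$. Parseval's identity, applied to each mode-$d$ fiber of $\mathcal Z$, gives

$$
\|\mathcal Z\|=\Big(\sum_i\|\mathcal Z_d[\mathbf u_i]\|^2\Big)^{1/2}\le\sum_i\|\mathcal Z_d[\mathbf u_i]\|_*.
$$

Since $\mathbf u_i=\sum_j\langle\mathbf u_i,\mathbf m_j\rangle\mathbf m_j$, the triangle inequality gives

$$
\sum_i\|\mathcal Z_d[\mathbf u_i]\|_*\le\sum_j\Big(\sum_i|\langle\mathbf u_i,\mathbf m_j\rangle|\Big)\|\mathcal Z_d[\mathbf m_j]\|_*\le\sqrt R\sum_j\|\mathcal Z_d[\mathbf m_j]\|_*.
$$

The last step is the Cauchy–Schwarz inequality, as the inner sum has at most $R$ terms and their squares add up to $1$. Multiply both displays by $\alpha_d$ and sum over $d$. $\square$

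In particular, $\mathscr F(\mathcal Z,\vec{\mathbf U})\ge\|\mathcal Z\|$ on $W(\mathcal A)\times Q(\mathcal A)$. The sublevel sets there are therefore compact, so the minima in (4) and in Step 2 are attained.

## 4 Convergence analysis of ACPC

### 4.1 Boundedness and subsequence convergence

Step 2 forces $F_d(\mathcal X^{n+1})\subseteq F_d(\mathcal X^n)$. A decreasing chain of subspaces of $\mathbb R^{I_d}$ is eventually constant. Hence there is $n_0$ such that

$$
\bar W:=W(\mathcal X^n),\qquad \bar Q:=Q(\mathcal X^n),\qquad \bar R:=\max_d r_d(\mathcal X^n)
$$

do not depend on $n\ge n_0$.

**Theorem 4.1** (cf. [11, Theorem 4.9]) *The sequence $\{\mathcal X^n\}$ is bounded, and $\{(\mathcal X^{n+1},\vec{\mathbf U}^n)\}_{n\ge n_0}$ has a limit point. Every such limit point $(\mathcal X^*,\vec{\mathbf U}^*)$ belongs to $\bar W\times\bar Q$ and satisfies*

$$
\mathscr F(\mathcal X^*,\vec{\mathbf U}^*)=\min_{\mathcal Z\in\bar W}\mathscr F(\mathcal Z,\vec{\mathbf U}^*). \tag{6}
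$$

*Proof* The zero tensor is feasible in Step 2. By (5), for every $n\ge0$,

$$
\|\mathcal X^{n+1}\|\le\mathscr F(\mathcal X^{n+1},\vec{\mathbf U}^n)\le\mathscr F(0,\vec{\mathbf U}^n)=\frac\lambda2\|\mathscr P_\Omega(\mathcal T)\|^2. \tag{7}
$$

The pairs with $n\ge n_0$ thus lie in a compact subset of $\bar W\times\bar Q$, so limit points exist and belong to this subset. For each fixed $\mathcal Z\in\bar W$ and all $n\ge n_0$, Step 2 gives $\mathscr F(\mathcal X^{n+1},\vec{\mathbf U}^n)\le\mathscr F(\mathcal Z,\vec{\mathbf U}^n)$. Taking limits along a subsequence that tends to $(\mathcal X^*,\vec{\mathbf U}^*)$ yields (6). $\square$

**Remark 4.2** The continuity argument in [11] uses inequality (41) there. It states that $|\mathscr F(\mathcal X,\vec{\mathbf U})-\mathscr F(\mathcal X,\vec{\mathbf M})|<\varepsilon$ for *all* $\mathcal X\in V$ once $\vec{\mathbf M}$ is close to $\vec{\mathbf U}$. The left side is positively homogeneous in $\mathcal X$, so this would force it to vanish identically. But for $\mathcal X=\mathbf e_1\otimes\mathbf e_1\otimes\mathbf e_1\in\mathbb R^{2\times2\times2}$, rotating the three standard bases by $\theta$ gives $\mathscr N=|\cos\theta|+|\sin\theta|$, which is not locally constant. The inequality is valid on bounded sets of tensors, so (7) also supplies what is needed to repair that argument.

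### 4.2 Objective values at limit points

**Theorem 4.3** (cf. [11, Theorem 4.10]) *Let $(\mathcal X^*,\vec{\mathbf U}^*)$ be any limit point as in Theorem 4.1. For every $(\mathcal Z,\vec{\mathbf M})\in\bar W\times\bar Q$,*

$$
\mathscr F(\mathcal X^*,\vec{\mathbf U}^*)-\mathscr F(\mathcal Z,\vec{\mathbf M})\le\big(\sqrt{\bar R}-1\big)\,\mathscr N(\mathcal Z,\vec{\mathbf M}). \tag{8}
$$

*If $r_d(\mathcal X^n)=r_d(\mathcal X^0)$ for all $n$ and $d$, then (8) holds for every minimizer $(\mathcal Z,\vec{\mathbf M})$ of (4), and it remains true with $\bar R$ replaced by $\rho=\max_{k\ne\ell}r_k(\mathcal X^0)\,r_\ell(\mathcal X^0)$.*

*Proof* By (6), the left side of (8) is at most

$$
\mathscr F(\mathcal Z,\vec{\mathbf U}^*)-\mathscr F(\mathcal Z,\vec{\mathbf M})=\mathscr N(\mathcal Z,\vec{\mathbf U}^*)-\mathscr N(\mathcal Z,\vec{\mathbf M}).
$$

Now (5) with $\mathcal A=\mathcal X^{n_0}$ gives (8). If the ranks are constant, then so are the nested spaces $F_d(\mathcal X^n)$, and $\bar W\times\bar Q$ is the feasible set of (4). In that case $\bar R\le\rho$, because the three integers $r_d(\mathcal X^0)$ are either all zero or all positive. $\square$

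The assertion with $\rho$ is exactly [11, Theorem 4.10].

## 5 An extremal example

We show that the constant in (8) is optimal for every $\bar R\ge2$, even when the ranks are constant and $(\mathcal Z,\vec{\mathbf M})$ minimizes (4). The preceding proofs do not depend on this section.

**Example 5.1** Let $I_1=I_2=I_3=R\ge2$, $(\alpha_1,\alpha_2,\alpha_3)=(1,0,0)$ and $\lambda>\sqrt R$. Suppose that the observed entries are exactly those of the slice $\mathcal T(1,:,:)=\mathbf I$. Let $\mathbf H$ be an orthogonal matrix with first row $(1,\dots,1)/\sqrt R$ and columns $\mathbf h_i$. Put

$$
\mathcal X^0=\sqrt R\Big(1-\frac{\sqrt R}\lambda\Big)\sum_{i=1}^R\mathbf h_i\otimes\mathbf e_i\otimes\mathbf e_i,\qquad \vec{\mathbf U}^0=(\mathbf H,\mathbf I,\mathbf I).
$$

Each unfolding of $\mathcal X^0$ is a positive multiple of a matrix with orthonormal rows. Hence $W(\mathcal X^0)=V$, and $\vec{\mathbf U}^0$ is an admissible choice in Step 1.

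Take $\mathcal X\in V$ and $\vec{\mathbf U}\in Q(\mathcal X^0)$, and write $\mathbf S=\mathcal X_1[\mathbf e_1]$. Expanding $\mathbf e_1$ in the columns $\mathbf u_i$ of $\mathbf U_1$ gives

$$
\operatorname{tr}\mathbf S\le\|\mathbf S\|_*\le\max_i|\langle\mathbf u_i,\mathbf e_1\rangle|\;\mathscr N(\mathcal X,\vec{\mathbf U}).
$$

So $\mathscr N(\mathcal X,\vec{\mathbf U})\ge c\operatorname{tr}\mathbf S$ holds with $c=1$ for every $\vec{\mathbf U}$, and with $c=\sqrt R$ for $\vec{\mathbf U}=\vec{\mathbf U}^0$. Completing the square, we obtain

$$
\mathscr F(\mathcal X,\vec{\mathbf U})\ge c\operatorname{tr}\mathbf S+\frac\lambda2\|\mathbf S-\mathbf I\|^2\ge R\Big(c-\frac{c^2}{2\lambda}\Big), \tag{9}
$$

with equality throughout when $\mathscr N(\mathcal X,\vec{\mathbf U})=c\operatorname{tr}\mathbf S$ and $\mathbf S=(1-c/\lambda)\mathbf I$.

For $c=\sqrt R$, both conditions hold at $(\mathcal X^0,\vec{\mathbf U}^0)$. The constant sequence with this value is therefore a run of ACPC. For $c=1$, both hold at

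$$
\mathcal Z=\Big(1-\frac1\lambda\Big)\,\mathbf e_1\otimes\mathbf I,\qquad\vec{\mathbf M}=(\mathbf I,\mathbf I,\mathbf I),
$$

so this pair minimizes (4). By (9),

$$
\frac{\mathscr F(\mathcal X^0,\vec{\mathbf U}^0)-\mathscr F(\mathcal Z,\vec{\mathbf M})}{\mathscr N(\mathcal Z,\vec{\mathbf M})}
=\frac{\sqrt R-1-(R-1)/(2\lambda)}{1-1/\lambda}\longrightarrow\sqrt R-1\qquad(\lambda\to\infty).
$$

Thus no smaller constant depending only on $R$ is valid in (8). For these ranks, the constant of [11] is $R-1$.

## 6 Conclusions

The CP rank bound of [11] follows from expanding the fibers of a tensor in a dual basis. Both theorems on ACPC follow from (5): its left inequality bounds the iterates, and its right inequality bounds the optimality gap with the sharp constant. Singular vectors enter the proofs only through the condition $\vec{\mathbf U}^n\in Q(\mathcal X^n)$, so the theorems hold for every rule that selects orthonormal bases of the current fiber spaces. As in [11], convergence of the whole sequence is not asserted.
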